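# Optimal distributed signal detection in high-dimensional Gaussian models with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of a $d$-dimensional signal by $m$ machines, each of which sends $b$ bits about one noisy copy of it. The noise covariance is known only to lie in a symmetric convex set around the identity. For every such set we express the detection threshold as the value of a matrix optimization problem. With a public coin this is sharp up to constants. With private coins it is sharp up to constants in the threshold and in $b$. For one-bit messages and an unknown noise level, the familiar elbow at $m=d$ disappears, and the lack of a public coin multiplies the squared threshold by $(m\wedge d^2)^{1/4}$. For an unstructured covariance, the private coin threshold drops by a power of $d$ at $m\asymp d$.

## 1 Introduction

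In sensor networks and other distributed systems, the decision whether a signal is present has to be made from short messages. Minimax theory describes how much sensitivity is lost in this way. Its basic example is the model in which machine $j\in\{1,\dots,m\}$ observes
$$X^{(j)}=\mu+\sqrt{m/n}\,Z^{(j)},\tag{1}$$
with independent standard Gaussian vectors $Z^{(j)}\in\mathbb R^d$, and a central machine tests $\mu=0$ against $\|\mu\|\ge\rho$.

Szabó, Vuursteen and van Zanten [18] proved that with one bit per machine and a public coin the threshold is $n\rho^2\asymp\sqrt{d(m\wedge d)}$. Overlapping results for $m=n$ are due to Acharya, Canonne and Tyagi [1]. For $b\le d$ bits, the thresholds were found in [19] to be $\sqrt{dm}\wedge d/\sqrt b$ with a public coin and $\sqrt{dm}\wedge d^{3/2}/b$ without one. Canonne and Nimitt [7] recently gave tests for short shared seeds and unequal machines. In all of these works the noise law is known.

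Unknown variances have been treated in distributed estimation [6, 13]. In spectrum sensing they are known to cause an "SNR wall", which can be moved by calibrating against a part of the data that carries no signal [20]. The wall has been computed for particular cooperative detectors [8]. We know of no minimax result for distributed detection in (1) with an unknown noise covariance.

The elbow at $m=d$ in [18] marks a switch between two tests. To its left, machines vote on the size of $\|X^{(j)}\|^2$, which requires an accurate noise level. To its right, they vote on the sign of a random projection, which does not. We ask what the machines need to know about the noise, and what becomes of the elbow when they know less. With pooled data and $m\ge2$ the issue does not arise, since $\sum_{i<j}X^{(i)\top}X^{(j)}$ is centered under the null hypothesis for every covariance [9].

We answer the question for all symmetric convex sets of covariances with eigenvalues in $[1/2,3/2]$ and all $b$, provided $m$ exceeds a constant. For $b=1$, some of the resulting thresholds for $n\rho^2$ are as follows. The first row is from [18, 19].

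| Noise covariance | Public coin | Private coins |
|---|---|---|
| known | $\sqrt{d(m\wedge d)}$ | $\sqrt{d(m\wedge d^2)}$ |
| $\sigma^2I$ with $\sigma$ unknown | $d$ | $d(m\wedge d^2)^{1/4}$ |
| unknown variances, no correlations | $d$ | $d(m\wedge d^2)^{1/4}$ |
| one unknown variance, unknown correlations | $d$ | $d(m\wedge d^2)^{1/4}$ |
| unstructured | $d$ | $dm$ if $m\le d/2$; $\ d^{3/2}$ if $m\ge64d$ |

So a single unknown parameter removes the elbow, while a family with about $d^2/2$ parameters may cost nothing more. In the last row, a constant factor more machines at the same $n$ lowers the threshold from $d^2$ to $d^{3/2}$.

The exponent $1/4$ has a simple heuristic explanation. Let $s=n\rho^2/(md)$ be the local signal-to-noise ratio per coordinate, and single out $k$ coordinates. If they carry their share of the signal, votes on their signs reveal it once $s\gtrsim\sqrt k/m$. If they do not, they serve as a noise reference, and comparing their energy with the total reveals the signal once $s\gtrsim1/\sqrt{km}$. The best choice is $k\asymp\sqrt m$.

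For the lower bound we do not fix a prior in advance. We let the mean perform a random walk while the noise covariance shrinks by the same amount, so that no single machine notices the change. At each step a duality argument supplies a direction that the messages jointly cannot see either. This is a discrete form of Eldan's stochastic localization [10], steered in the manner of Lovett and Meka [15]. The idea of avoiding the well-observed directions of a private coin test appears in [2, 19]. For known noise, our argument gives a short proof of the finite-dimensional lower bounds of [18, 19].

Section 2 fixes the setting. Section 3 contains the lower bound and the tests that attain it, and Section 4 evaluates the threshold in examples. The tests are analyzed in Section 5, and the lemmas are proved in Sections 6–8.

## 2 Problem setting and notation

We observe (1), where now the $Z^{(j)}$ are independent $N_d(0,I+\Delta)$ vectors. The matrix $\Delta$ is unknown and belongs to a known set $\mathcal D$ of symmetric matrices. We assume that $\mathcal D$ is nonempty, compact and convex, that $\mathcal D=-\mathcal D$, and that its elements have operator norm at most $1/2$. Each machine sees only the one vector $X^{(j)}$; see the remark ending Section 5.

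Machine $j$ sends a message $Y^{(j)}\in\{0,1\}^b$. The central machine outputs a possibly randomized decision $T\in\{0,1\}$. In a *private coin* test, $Y^{(j)}$ depends on $X^{(j)}$ and on randomness of machine $j$ alone. In a *public coin* test, all machines, including the central one, also see a random variable $U$ that is independent of the data. The risk is
$$\mathcal R(\rho,T)=\sup_{\Delta\in\mathcal D}P_{0,\Delta}(T=1)+\sup_{\Delta\in\mathcal D,\ \|\mu\|\ge\rho}P_{\mu,\Delta}(T=0).$$
For fixed $\alpha\in(0,1)$, the thresholds $\rho_{\rm pub}$ and $\rho_{\rm priv}$ are the infima of those $\rho$ for which a test of the respective kind has risk at most $\alpha$.

From now on we multiply the data by $\sqrt{n/m}$ without renaming them. Thus
$$X^{(j)}\sim N_d(\theta,\Sigma),\qquad \Sigma=I+\Delta,\qquad m\|\theta\|^2=n\|\mu\|^2 .$$

### 2.1 Notation

For a matrix $A$ with singular values $a_i$ and $p>0$, we write $\|A\|_p=(\sum_i a_i^p)^{1/p}$. In particular $\|A\|_2$ is the Frobenius norm, and $\|A\|_\infty$ denotes the operator norm. The semidefinite order on symmetric matrices is $\preceq$, and $\mathcal S=\{\Sigma: I/2\preceq\Sigma\preceq3I/2\}$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. Constants hidden in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

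## 3 Main results

Call a pair $(A,B)$ of symmetric matrices *admissible* if $B\succeq0$ and $A+B\succeq I$. For such a pair, a large signal makes $\theta^\top A\theta$ or $\theta^\top B\theta$ large. The first form will be measured within machines and the second through agreement between machines. Their costs are
$$J(A)=m\max_{\Delta\in\mathcal D}\operatorname{tr}(A\Delta)+\sqrt m\,\|A\|_2,$$
$$K_{\rm pub}(B)=\|B\|_2+\frac{\|B\|_1}{\sqrt b},\qquad K_{\rm priv}(B)=\|B\|_2+\frac{\|B\|_{2/3}}{b}.$$
Note that $J$ is a norm. The exponent $2/3$ is familiar from instance-optimal identity testing [21]. With infima over admissible pairs, set
$$\psi_{\rm pub}=\inf\{J(A)+K_{\rm pub}(B)\},\qquad 
\psi_{\rm priv}(r)=\inf\{J(A)+K_{\rm priv}(B):\operatorname{rank}B\le r\}.$$
Both are at least $\sqrt d$, because $\|A+B\|_2\ge\sqrt d$.

### 3.1 Lower bound for the detection threshold

**Theorem 1.** *For all $n,m,d,b$, $\mathcal D$ and $\rho>0$,*
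$$\mathcal R(\rho,T)\ge1-\frac{6n\rho^2}{\psi},$$
*where $\psi=\psi_{\rm pub}$ if $T$ is a public coin test and $\psi=\psi_{\rm priv}(m(2^b-1))$ if $T$ is a private coin test.*

We derive the theorem from three lemmas, which are proved in Section 7. Let $\pi(\theta,\Sigma)$ be the probability that $T$ rejects when the data are $N_d(\theta,\Sigma)$. We use this function for all $\Sigma\in\mathcal S$, including those outside the model.

For a private coin test, let $M=M(\theta,\Sigma)$ be the Fisher information matrix for $\theta$ in $(Y^{(1)},\dots,Y^{(m)})$. The trace bound in the first lemma is due to Barnes, Han and Özgür [4].

**Lemma 1.** *For all $\theta$ and all $\Sigma\in\mathcal S$,*
$$\|M\|_\infty\le2m,\qquad\operatorname{tr}M\le3mb,\qquad\operatorname{rank}M\le m(2^b-1).\tag{2}$$

The effect of moving covariance $\Gamma\succeq0$ from the noise to the mean is described by the operator
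$$\mathcal L_\Gamma f(\theta,\Sigma)=\tfrac12\operatorname{tr}\big(\Gamma\nabla^2_\theta f(\theta,\Sigma)\big)-\frac{d}{ds}f(\theta,\Sigma+s\Gamma)\Big|_{s=0}.$$

**Lemma 2.** *Let $\Sigma,\Sigma'\in\mathcal S$ and $\Gamma\succeq0$.*

*(a) For a private coin test, $|\mathcal L_\Gamma\pi|\le\|M^{1/2}\Gamma M^{1/2}\|_2/\sqrt8$.*

*(b) For any test, $|\pi(\theta,\Sigma)-\pi(\theta,\Sigma')|\le\sqrt m\,\|\Sigma-\Sigma'\|_2$.*

The third lemma finds a $\Gamma$ of large trace that is close to $\mathcal D$ and for which the bound in (a) is small.

**Lemma 3.** *Let $\psi$ be either quantity in Theorem 1, and let $M\succeq0$ satisfy (2). There exist $\Gamma\succeq0$ and $\Delta\in\mathcal D$ such that*
$$\operatorname{tr}\Gamma\ge\psi/m,\qquad\|\Gamma-\Delta\|_2\le m^{-1/2},\qquad\|M^{1/2}\Gamma M^{1/2}\|_2\le5 .$$
*For $\psi=\psi_{\rm pub}$, one pair $(\Gamma,\Delta)$ works for all such $M$.*

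*Proof of Theorem 1.* The function $\pi$ is the integral of a $[0,1]$-valued function against a Gaussian density. Its partial derivatives of order at most three are therefore bounded on $\mathbb R^d\times\mathcal S$ by a constant depending only on $m$ and $d$.

By the lemmas, for each $(\theta,\Sigma)\in\mathbb R^d\times\mathcal S$ there are $\Gamma\succeq0$ and $\Delta\in\mathcal D$ with
$$\operatorname{tr}\Gamma\ge\psi/m,\qquad\|\Gamma-\Delta\|_2\le m^{-1/2},\qquad\mathcal L_\Gamma\pi(\theta,\Sigma)\le2.\tag{3}$$
In the public coin case we apply Lemma 2(a) conditionally on $U$ and average, which is possible because $\Gamma$ does not depend on $U$. Note that $\|\Gamma\|_\infty\le3/2$.

Take an integer $N$ and put $\eta=1/(3N)$. Start from $(\theta_0,\Sigma_0)=(0,I)$. Given $(\theta_k,\Sigma_k)$, choose $(\Gamma_k,\Delta_k)$ as in (3) and set
$$\theta_{k+1}=\theta_k+\sqrt\eta\,\Gamma_k^{1/2}\varepsilon_k,\qquad\Sigma_{k+1}=\Sigma_k-\eta\Gamma_k,$$
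where the $\varepsilon_k$ are independent and uniform on $\{-1,1\}^d$. The walk has finitely many paths, and $\Sigma_k\in\mathcal S$ for $k\le N$. Let $\tau$ be the first $k\le N$ with $m\|\theta_k\|^2\ge n\rho^2$, and let $\tau=N$ if there is none. Below, $o(1)$ refers to $N\to\infty$.

The process $\|\theta_k\|^2-k\eta\psi/m$ is a submartingale, and each step has length at most $\sqrt{3d\eta/2}$. Optional stopping gives
$$\eta\,\mathbb E\tau\le\frac m\psi\,\mathbb E\|\theta_\tau\|^2\le\frac{n\rho^2}{\psi}+o(1).\tag{4}$$
By Taylor's formula, the conditional expected increment of $\pi(\theta_k,\Sigma_k)$ is $\eta\mathcal L_{\Gamma_k}\pi(\theta_k,\Sigma_k)+O(\eta^{3/2})$, uniformly over the paths. Hence
$$\mathbb E\,\pi(\theta_\tau,\Sigma_\tau)\le\pi(0,I)+2\eta\,\mathbb E\tau+o(1).$$

We now return to the model. By convexity and symmetry, $\bar\Delta=-\eta\sum_{k<\tau}\Delta_k$ lies in $\mathcal D$. Also $\|\Sigma_\tau-(I+\bar\Delta)\|_2\le\eta\tau/\sqrt m$. Lemma 2(b) yields
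$$\mathbb E\,\pi(\theta_\tau,I+\bar\Delta)\le\pi(0,I)+3\eta\,\mathbb E\tau+o(1).$$
The pair $(\theta_\tau,\bar\Delta)$ belongs to the alternative except with probability at most $P(\tau=N)\le3\eta\,\mathbb E\tau$. The infimum of the power over the alternative is thus at most $\pi(0,I)+6\eta\,\mathbb E\tau+o(1)$. Inserting (4) and letting $N\to\infty$ proves the theorem. ∎

### 3.2 Tests attaining the lower bound

**Theorem 2.** *For $\alpha\in(0,1)$ there are $C_\alpha$ and $M_\alpha$, depending only on $\alpha$, such that the following holds for $m\ge M_\alpha$ and all $n,d,b,\mathcal D$.*

*(a) If $n\rho^2\ge C_\alpha\psi_{\rm pub}$, some public coin test has risk at most $\alpha$.*

*(b) If $n\rho^2\ge C_\alpha\psi_{\rm priv}(m2^{b/3}/64)$, some private coin test has risk at most $\alpha$.*

Thus $n\rho_{\rm pub}^2$ is of order $\psi_{\rm pub}$ for every $\mathcal D$. For private coins the two theorems differ in the rank constraint. The lower bound for $b$ bits is always attained, up to a constant, with $3b+18$ bits. The lower bound for one bit is also attained with one bit and $64m$ machines. We do not close this gap in general. It has no effect on the rates stated in Section 4.

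We combine two private coin tests, each using at most half of the machines. Both depend on a parameter $R\ge4$, and we assume $m\ge R\vee128$.

**The energy test $T_A$.** For symmetric $A\ne0$, each machine computes from its observation $X$ the statistic
$$S=\sqrt m\,\big(X^\top AX-\operatorname{tr}A\big)/J(A).$$
We use three groups of $m_1=\lfloor m/6\rfloor$ machines. Those in the first group send $\mathbf 1\{|S|>100\}$.

The other two groups estimate $\mathbb ES$ by random thresholds on a nonuniform grid; see [14] for the general theory of non-adaptive one-bit mean estimation. Put $y_i=i/(m_1+1-i)$ for $0\le i\le m_1$, and $w_i=y_i-y_{i-1}$. The $i$th machine of either group privately draws $\xi$ uniformly from $[y_{i-1},y_i]$. It sends $Y_i^+=\mathbf 1\{S>\xi\}$ in the second group and $Y_i^-=\mathbf 1\{-S>\xi\}$ in the third.

The test rejects if more than $m_1/500$ machines of the first group send a one, or if
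$$\hat S=\sum_{i=1}^{m_1}w_i(Y_i^+-Y_i^-)\ge\frac{R}{2\sqrt m}.$$

**The sign test $T'_B$.** Let $B\succeq0$ have nonzero eigenvalues $\beta_1\ge\dots\ge\beta_k$, where
$$1\le k\le\frac{m2^{b/3}}{64}\wedge\Big(\frac{mb}{R}\Big)^2,\tag{5}$$
and put $\gamma=K_{\rm priv}(B)/m$. For $\ell\ge0$ with $2^\ell\le k$, let $V_\ell$ be spanned by the eigenvectors with indices in $[2^\ell,2^{\ell+1})\cap[1,k]$. Write $k_\ell=\dim V_\ell$.

In each $V_\ell$ take the two orthonormal bases given by Kashin's theorem (Lemma 8(a)). Altogether this gives a list of $2k$ unit vectors $u$, which we call directions. A direction in $V_\ell$ receives the weight
$$\lambda_u=\beta_{2^\ell}+R\gamma/k_\ell .$$
Let $\Lambda=\operatorname{diag}(\lambda_u)$ and $q_u=\mathbb E\operatorname{sign}(u^\top X)$. Under the null hypothesis $q=0$, whatever the covariance. The Kashin bases and the second term of the weight ensure that large coordinates of the signal are not lost when signs are taken.

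**Lemma 4.** *There is a universal $c_1>0$ such that $q^\top\Lambda q\ge c_1(\theta^\top B\theta\wedge R\gamma)$ for all $\theta$ and $\Sigma\in\mathcal S$. Moreover, $\|\Lambda\|_2\lesssim m\gamma$ and $\|\Lambda\|_{2/3}\lesssim mb\gamma$.*

We estimate $q$ with $m_2=\lfloor m/4\rfloor$ machines. Give each of them a table with $b'=\lceil b/3\rceil$ rows and $L=2^{\lfloor b/3\rfloor}$ columns. The total number of cells is $\nu=m_2b'L\ge m2^{b/3}/16\ge4k$. Make
$$\nu_u=\Big\lceil\frac\nu2\cdot\frac{\lambda_u^{2/3}}{\sum_v\lambda_v^{2/3}}\Big\rceil$$
copies of direction $u$, so that $\sum_u\nu_u\le\nu/2+2k\le\nu$. Deal the copies cyclically to the machines, one direction after another, and place them in distinct cells. Machine $j$ gets $\nu_{uj}\le\nu_u/m_2+1$ copies of $u$.

Each machine now selects one cell per row. If $L=1$ there is no choice. Otherwise, label the columns by the elements of the field $\mathbb F_L$ and the rows by distinct elements of $\mathbb F_L$, which is possible as $b'\le L$. The machine privately draws independent uniform $\zeta,\zeta'\in\mathbb F_L$ and selects column $\zeta+a\zeta'$ in row $a$. The selected columns are uniform and pairwise independent.

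The machine sends $\zeta$, $\zeta'$ and, for each selected nonempty cell, the sign of $u^\top X$ for the direction $u$ in it. This takes at most $2\lfloor b/3\rfloor+\lceil b/3\rceil\le b$ bits. Let $\hat q_u$ be $L/\nu_u$ times the sum of the signs received for $u$.

**Lemma 5.** *For all $\theta$ and $\Sigma\in\mathcal S$, we have $\mathbb E\hat q=q$ and $\|\Lambda^{1/2}\operatorname{Cov}(\hat q)\Lambda^{1/2}\|_2\lesssim\gamma$.*

A second group of $m_2$ machines produces an independent copy $\hat q'$. The test rejects if $\hat q^\top\Lambda\hat q'\ge c_1R\gamma/2$.

## 4 Examples

In this section $b\le d$ and $\delta\in[0,1/2]$. We assume that $\delta I\in\mathcal D$ and that $\|\Delta\|_\infty\le\delta$ for all $\Delta\in\mathcal D$. The cost of using the local norms alone is
$$\omega=J(I)=\delta dm+\sqrt{dm}.$$

**Theorem 3.** *Let $m\ge M_\alpha\vee2^{20}$. The following statements hold with constants depending only on $\alpha$.*

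*(a) For every such $\mathcal D$, we have $n\rho^2_{\rm pub}\asymp\omega\wedge d/\sqrt b$.*

*(b) Suppose that all matrices in $\mathcal D$ are diagonal, or that all have a constant diagonal, or that $\mathcal D$ spans a space of dimension at most $mb^2$. Then*
$$n\rho_{\rm priv}^2\asymp\omega\wedge\frac{d\,m^{1/4}}{\sqrt b}\wedge\frac{d^{3/2}}b .$$

*(c) Let $\mathcal D=\{\Delta:\|\Delta\|_\infty\le\delta\}$. If $m(2^b-1)\le d/2$, then $n\rho^2_{\rm priv}\asymp\omega$. If $m2^{b/3}\ge64d$, then $n\rho^2_{\rm priv}\asymp\omega\wedge d^{3/2}/b$.*

The last four rows of the table in the introduction are the case $b=1$, $\delta=1/2$. Part (b) includes stationary noise with an unknown spectrum. Its middle term is the geometric mean of $\sqrt{dm}$ and $d^{3/2}/b$. That term is therefore invisible when $\delta=0$, and we recover the rates of [19].

*Proof.* By Theorems 1 and 2 it suffices to evaluate the infima. The pair $(I,0)$ always gives the upper bound $\omega$. Since $\delta I\in\mathcal D$ and $\|A\|_2\ge\operatorname{tr}A/\sqrt d$, we have
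$$J(A)\ge\omega\operatorname{tr}A/d.\tag{6}$$
For an admissible pair and an integer $0\le r\le d/2$, let $P$ project onto the orthogonal complement of $r$ leading eigenvectors of $B$. Then $\operatorname{tr}(PA)\ge d/2-\operatorname{tr}(PB)$. By Lemma 6,
$$\operatorname{tr}(PA)\ge d/4\qquad\text{or}\qquad K_{\rm priv}(B)\ge d\sqrt{r+1}/(4b).\tag{7}$$
The first case holds whenever $\operatorname{rank}B\le r$.

(a) The pair $(0,I)$ costs at most $2d/\sqrt b$. Conversely, either $\operatorname{tr}B\ge d/2$, so that $K_{\rm pub}(B)\ge d/(2\sqrt b)$, or $\operatorname{tr}A\ge d/2$ and (6) applies.

(b) Let $k=\lceil b\sqrt m\rceil\wedge d$, so that $b\le k\le2b\sqrt m$. The claimed rate is of order $\omega\wedge d\sqrt k/b$.

For the lower bound, apply (7) with $r=\lfloor k/2\rfloor$. In the second case we are done. In the first, $\operatorname{tr}A\ge d/4-\sqrt k\|A\|_2$. Then either $\operatorname{tr}A\ge d/8$ and (6) applies, or
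$$J(A)\ge\frac{\sqrt m\,d}{8\sqrt k}\ge\frac{d\sqrt k}{16b}.$$

For the upper bound, take $(0,I)$ if $k=d$. Otherwise $k\ge b\sqrt m$, and we consider the compact convex set
$$\mathcal F=\{B:\ 0\preceq B\preceq(d/k)I,\ \ \operatorname{tr}B=d,\ \ \operatorname{tr}(B\Delta)=\operatorname{tr}\Delta\ \text{ for all }\Delta\in\mathcal D\}.$$
It contains $I$. We show that it also contains a matrix of rank at most $3k$.

- If the diagonals are constant, take $d/k$ times the projection onto $k$ coordinates.
- If the matrices are diagonal, take $d/k$ times a rank $k$ projection with all diagonal entries equal to $k/d$. One exists by the Schur–Horn theorem.
- In the third case we use the argument of Barvinok and Pataki [5, 17]. Let an extreme point of $\mathcal F$ have $f$ eigenvalues in $(0,d/k)$. No nonzero symmetric perturbation supported on their eigenvectors preserves the linear constraints. Hence $f(f+1)/2\le mb^2+1\le2k^2$, so $f\le2k$. At most $k$ eigenvalues equal $d/k$.

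For this $B$, put $A=I-B$. Then $\operatorname{tr}(A\Delta)=0$ on $\mathcal D$. Also $\|A\|_2\le\|B\|_2\le d/\sqrt k$ and $\|B\|_{2/3}\le d\sqrt{3k}$. The cost of the pair is thus $\lesssim d\sqrt k/b$. In both cases the rank is at most $6b\sqrt m\le m2^{b/3}/64$, because $2^{b/3}\ge b/2$ and $m\ge2^{20}$.

(c) Apply (7) with $r=\lfloor d/2\rfloor$. As $\delta P\in\mathcal D$, the first case gives $J(A)\ge\omega/4$. It always holds under the rank constraint of Theorem 1 when $m(2^b-1)\le d/2$. The second case gives a cost $\gtrsim d^{3/2}/b$. Finally, $(0,I)$ costs at most $2d^{3/2}/b$ and is allowed in Theorem 2(b) when $m2^{b/3}\ge64d$. ∎

## 5 Proof of Theorem 2

All bounds in this section are uniform in $\Delta\in\mathcal D$.

### 5.1 The energy test

We show that $T_A$ errs with probability $\lesssim1/R$ when $\theta=0$, and also when $m\,\theta^\top A\theta\ge RJ(A)$.

We have $\mathbb ES=\sqrt m\,(\theta^\top A\theta+\operatorname{tr}(A\Delta))/J(A)$ and $|\operatorname{tr}(A\Delta)|\le J(A)/m$. So $|\mathbb ES|\le1/\sqrt m$ under the null hypothesis, and $\mathbb ES\ge(R-1)/\sqrt m$ under the stated alternative.

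Under the null hypothesis, moreover,
$$\operatorname{Var}S=2m\|\Sigma^{1/2}A\Sigma^{1/2}\|_2^2/J(A)^2\le9/2 .$$
Thus $\mathbb ES^2\le6$ and $P(|S|>100)\le1/1000$. By Chebyshev's inequality, the first group causes a false rejection with probability $\lesssim1/m$.

For every $\theta$, Lemma 8(b) gives $\mathbb ES^4\le81(\mathbb ES^2)^2$. If $\mathbb ES^2>2\cdot10^4$, the Paley–Zygmund inequality yields $P(|S|>100)\ge1/324$. The first group then causes rejection except with probability $\lesssim1/m$.

It remains to control $\hat S$ when $\mathbb ES^2\le2\cdot10^4$. Its mean is
$$\mathbb E\hat S=\int_0^{m_1}\big(P(S>y)-P(-S>y)\big)\,dy,$$
which differs from $\mathbb ES$ by at most $\mathbb ES^2/m_1$. The grid satisfies $w_i\le2(1+y_{i-1})^2/(m_1+1)$. By Markov's inequality,
$$\operatorname{Var}\hat S\le\sum_iw_i^2P(|S|>y_{i-1})\le\frac{4\,\mathbb E(1+|S|)^4}{m_1}\lesssim\frac1m .$$
Under both hypotheses, $\mathbb ES$ lies on the correct side of $R/(2\sqrt m)$ by a margin of at least $R/(4\sqrt m)$. Hence $\hat S$ falls on the wrong side with probability $\lesssim1/R^2$. As $m\ge R$, the claim follows.

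### 5.2 The sign test

We show that, under (5), $T'_B$ errs with probability $\lesssim1/R$ when $\theta=0$, and also when $m\,\theta^\top B\theta\ge RK_{\rm priv}(B)$.

Put $z=\Lambda^{1/2}q$ and $V=\Lambda^{1/2}\operatorname{Cov}(\hat q)\Lambda^{1/2}$. By independence and Lemma 5, the statistic $\hat q^\top\Lambda\hat q'$ has mean $\|z\|^2$ and variance
$$\|V\|_2^2+2z^\top Vz\lesssim\gamma^2+\gamma\|z\|^2 .$$
Under the null hypothesis $z=0$. Under the stated alternative, Lemma 4 gives $\|z\|^2\ge c_1R\gamma$. Chebyshev's inequality proves the claim.

### 5.3 Combining the tests

We run an energy test and a sign test on disjoint sets of machines and reject if either rejects. A test whose matrix is zero is omitted. Let $\psi$ be the quantity in the relevant part of Theorem 2, and choose a pair $(A,B)$ in its definition with cost at most $2\psi$.

*Private coins.* Write $B=B'+B''$, where $B'$ retains the $\lfloor(mb/R)^2\rfloor\wedge d$ largest eigenvalues. If $B'\ne0$, it satisfies (5). By Lemma 6,
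$$\operatorname{tr}B''\le R\|B\|_{2/3}/(mb)\le2R\psi/m .$$
Since $J(B'')\le\frac32m\operatorname{tr}B''$, the matrix $A'=A+B''$ has $J(A')\le4R\psi$.

Suppose $m\|\theta\|^2\ge(4R^2+2R)\psi$. As $A'+B'\succeq I$, we have
$$m\,\theta^\top A'\theta\ge4R^2\psi\ge RJ(A')\qquad\text{or}\qquad m\,\theta^\top B'\theta\ge2R\psi\ge RK_{\rm priv}(B').$$
The combination of $T_{A'}$ and $T'_{B'}$ therefore has risk $\lesssim1/R$.

*Public coin.* Extending the random projection of [18], let the coin consist of independent $U_1,\dots,U_b\sim N_d(0,B)$. Put $B'=b^{-1}\sum_iU_iU_i^\top$, and use $T_A$ and $T'_{B'}$. The rank of $B'$ is at most $b$, so (5) holds if $B\ne0$, and $K_{\rm priv}(B')\le2\|B'\|_2$. Furthermore,
$$\mathbb E\|B'\|_2^2=(1+1/b)\|B\|_2^2+(\operatorname{tr}B)^2/b\le2K_{\rm pub}(B)^2 .$$
Hence $K_{\rm priv}(B')\le R\psi$ except with probability $6/R$. Also $\theta^\top B'\theta$ is distributed as $\theta^\top B\theta\cdot\chi^2_b/b$, and Chernoff's bound gives $P(\chi_b^2/b<1/R)\le\sqrt{e/R}$.

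Suppose $m\|\theta\|^2\ge(R^3+2R)\psi$. Then either $m\,\theta^\top A\theta\ge2R\psi\ge RJ(A)$, or $m\,\theta^\top B\theta\ge R^3\psi$. In the latter case, outside the two exceptional events,
$$m\,\theta^\top B'\theta\ge R^2\psi\ge RK_{\rm priv}(B').$$
The risk is thus $\lesssim R^{-1/2}$.

Taking $R$ to be a large multiple of $\alpha^{-2}$, with $C_\alpha=R^3+2R$ and $M_\alpha=R\vee128$, proves both parts. ∎

*Remark.* Suppose each machine has a second independent observation $\tilde X$. In the energy test we may then replace $X^\top AX-\operatorname{tr}A$ by $X^\top A\tilde X$, whose mean is $\theta^\top A\theta$ for every covariance. The proof goes through with the first term of $J$ deleted, so the known-noise rates are attained. The effects described in this paper therefore belong to machines that hold a single vector.

## 6 Lemmas for Theorem 2

### 6.1 Proof of Lemma 4

Put $x_u=u^\top\theta$, and let $\theta_\ell$ be the projection of $\theta$ onto $V_\ell$. With $\Phi$ the standard normal distribution function, $q_u=2\Phi(x_u/\sqrt{u^\top\Sigma u})-1$. Hence $q_u^2\gtrsim x_u^2/(1+x_u^2)$. Summing over the directions in $V_\ell$ and using Cauchy–Schwarz and Lemma 8(a), we get
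$$\sum q_u^2\gtrsim\frac{(\sum|x_u|)^2}{\sum(1+x_u^2)}\gtrsim\frac{k_\ell\|\theta_\ell\|^2}{k_\ell+\|\theta_\ell\|^2}\gtrsim\|\theta_\ell\|^2\wedge k_\ell .$$
If $\|\theta_\ell\|^2\ge k_\ell$ for some $\ell$, that block alone contributes $\gtrsim R\gamma$ to $q^\top\Lambda q$. Otherwise $q^\top\Lambda q\gtrsim\sum_\ell\beta_{2^\ell}\|\theta_\ell\|^2\ge\theta^\top B\theta$. This proves the first assertion.

By monotonicity of the eigenvalues, $\sum_\ell k_\ell\beta_{2^\ell}^p\le2\sum_i\beta_i^p$ for $p>0$. All blocks but the last have $k_\ell=2^\ell$, so $\sum_\ell k_\ell^{-1}\le3$ and $\sum_\ell k_\ell^{1/3}\lesssim k^{1/3}$. Consequently
$$\|\Lambda\|_2\lesssim\|B\|_2+R\gamma\le2m\gamma,\qquad
\|\Lambda\|_{2/3}\lesssim\|B\|_{2/3}+R\gamma\sqrt k\le2mb\gamma,$$
where we used $R\le m$ and (5). ∎

### 6.2 Proof of Lemma 5

Each cell is selected with probability $1/L$, independently of the data. For a fixed vector $a$, therefore,
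$$\mathbb E[a^\top\hat q\mid\text{data}]=\sum_j\sum_ua_u\frac{\nu_{uj}}{\nu_u}\operatorname{sign}(u^\top X^{(j)}).\tag{8}$$
This shows that $\hat q$ is unbiased.

Given the data, the contributions of distinct rows to $a^\top\hat q$ are pairwise independent. Bounding the variance of each by its second moment gives
$$\operatorname{Var}(a^\top\hat q\mid\text{data})\le\sum_ua_u^2L/\nu_u .$$
Since $\sum_uuu^\top\preceq2I$ and $\Sigma\in\mathcal S$, the correlation matrix of $(u^\top X)_u$ has operator norm at most $6$. By Lemma 7, the variance of (8) is at most
$$6\sum_ua_u^2\sum_j\frac{\nu_{uj}^2}{\nu_u^2}\le6\sum_ua_u^2\Big(\frac1{m_2}+\frac1{\nu_u}\Big).$$
Together these give $\operatorname{Cov}(\hat q)\preceq D:=\operatorname{diag}(6/m_2+7L/\nu_u)$.

By the choice of $\nu_u$, we have $L/\nu_u\le2\lambda_u^{-2/3}\sum_v\lambda_v^{2/3}/(m_2b')$. The Frobenius norm is monotone on positive semidefinite matrices, so
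$$\|\Lambda^{1/2}\operatorname{Cov}(\hat q)\Lambda^{1/2}\|_2\le\|\Lambda D\|_2\le\frac{6\|\Lambda\|_2}{m_2}+\frac{14\|\Lambda\|_{2/3}}{m_2b'}.$$
By Lemma 4 this is $\lesssim\gamma$. ∎

## 7 Lemmas for Theorem 1

For a private coin test, let $p_j(y)=p_j(y;\theta,\Sigma)$ be the probability that machine $j$ sends $y$. A message of probability zero at one parameter has probability zero at all parameters, and we discard it. The scores $s_j=\nabla_\theta\log p_j(Y^{(j)})$ are independent and centered. We have $M=\sum_jM_j$, where $M_j=\mathbb E\,s_js_j^\top$.

### 7.1 Proof of Lemma 1

Let $G=\Sigma^{-1/2}(X^{(j)}-\theta)$ and $v_y=\mathbb E[G\mid Y^{(j)}=y]$. The score at $y$ is $\Sigma^{-1/2}v_y$, so Jensen's inequality gives $M_j\preceq\Sigma^{-1}\preceq2I$. The score is centered and takes at most $2^b$ values, so $\operatorname{rank}M_j\le2^b-1$.

By Jensen's inequality again,
$$e^{\|v_y\|^2}\le\mathbb E\big[e^{v_y^\top G}\mid Y^{(j)}=y\big]\le e^{\|v_y\|^2/2}/p_j(y).$$
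Thus $\|v_y\|^2\le2\log(1/p_j(y))$, and
$$\operatorname{tr}M_j\le4\sum_yp_j(y)\log(1/p_j(y))\le4b\log2\le3b .$$
Summing over $j$ gives (2). ∎

### 7.2 Proof of Lemma 2

(a) The $N_d(\theta,\Sigma)$ density is annihilated by $\mathcal L_\Gamma$; this is the heat equation. Hence $\mathcal L_\Gamma p_j(y)=0$. When the operator is applied to a product, only the cross terms remain:
$$\mathcal L_\Gamma\prod_jp_j(y_j)=\sum_{i<j}\nabla p_i(y_i)^\top\Gamma\,\nabla p_j(y_j)\prod_{l\ne i,j}p_l(y_l).$$
It follows that $\mathcal L_\Gamma\pi=\mathbb E[TH]$, with $H=\sum_{i<j}s_i^\top\Gamma s_j$. The terms of $H$ are centered and uncorrelated, so
$$\mathbb EH^2=\sum_{i<j}\operatorname{tr}(\Gamma M_i\Gamma M_j)\le\tfrac12\operatorname{tr}(\Gamma M\Gamma M)=\tfrac12\|M^{1/2}\Gamma M^{1/2}\|_2^2 .$$
Finally, $|\mathbb E[TH]|=|\mathbb E[(T-\frac12)H]|\le\frac12(\mathbb EH^2)^{1/2}$.

(b) Put $\Sigma_s=\Sigma+s(\Sigma'-\Sigma)$ for $s\in[0,1]$. The Fisher information for $s$ in the full data is
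$$\tfrac m2\|\Sigma_s^{-1/2}(\Sigma'-\Sigma)\Sigma_s^{-1/2}\|_2^2\le2m\|\Sigma'-\Sigma\|_2^2 .$$
As in (a), Cauchy–Schwarz bounds $|\frac d{ds}\pi(\theta,\Sigma_s)|$ by half the square root of this quantity. Integrating over $s$ gives the claim. ∎

### 7.3 Proof of Lemma 3

For $W\succeq0$, put $B_W=M^{1/2}WM^{1/2}$. Its rank is at most $m(2^b-1)$. By (2) and Lemma 8(c),
$$\|B_W\|_2\le2m\|W\|_2,\qquad
\|B_W\|_1=\operatorname{tr}(MW)\le m\sqrt{6b}\,\|W\|_2,$$
$$\|B_W\|_{2/3}\le\|M^{1/2}\|_2^2\,\|W\|_2\le3mb\|W\|_2 .$$
So both $K_{\rm pub}(B_W)$ and $K_{\rm priv}(B_W)$ are at most $5m\|W\|_2$.

For symmetric $G$, define in the private coin case
$$F(G)=\inf\{J(A)/m+5\|W\|_2:\ W\succeq0,\ A+B_W\succeq G\}.$$
In the public coin case define instead
$$F(G)=\inf\{(J(A)+K_{\rm pub}(B))/m:\ B\succeq0,\ A+B\succeq G\}.$$
Both functionals are finite, nonnegative and sublinear, and both satisfy $F(I)\ge\psi/m$. The second does not involve $M$.

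By the Hahn–Banach theorem there is a symmetric $\Gamma$ such that $\operatorname{tr}\Gamma=F(I)$ and $\operatorname{tr}(\Gamma G)\le F(G)$ for all $G$. We use this inequality three times.

First, $F(G)=0$ when $G\preceq0$. Hence $\Gamma\succeq0$.

Second, $F(G)\le J(G)/m$. The right side is the support function of the compact convex set $\mathcal D+\{H:\|H\|_2\le m^{-1/2}\}$, so $\Gamma$ belongs to that set.

Third, take $W=M^{1/2}\Gamma M^{1/2}$. Then
$$\|W\|_2^2=\operatorname{tr}(\Gamma B_W)\le F(B_W)\le5\|W\|_2,$$
so $\|W\|_2\le5$. ∎

## 8 Additional technical lemmas

The results in this section are standard. The first is a form of Stechkin's inequality.

**Lemma 6.** *If $B\succeq0$ has eigenvalues $\beta_1\ge\beta_2\ge\cdots$ and $r\ge0$ is an integer, then $\sum_{i>r}\beta_i\le\|B\|_{2/3}/\sqrt{r+1}$.*

*Proof.* With $s=\sum_i\beta_i^{2/3}$, we have $\beta_{r+1}^{2/3}\le s/(r+1)$ and $\sum_{i>r}\beta_i\le\beta_{r+1}^{1/3}s$. ∎

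**Lemma 7.** *Let $(G_u)$ be jointly Gaussian with unit variances and correlation matrix $C$, and let the functions $f_u$ be bounded. Then*
$$\operatorname{Var}\sum_uf_u(G_u)\le\|C\|_\infty\sum_u\operatorname{Var}f_u(G_u).$$

*Proof.* We may absorb the means into the $f_u$. Let $h_l$ be the vector of the $l$th coefficients of the $f_u$ in the orthonormal Hermite basis. The variance of the sum is $\sum_{l\ge1}h_l^\top C^{\circ l}h_l$, where $\circ$ denotes the entrywise product. By the Schur product theorem, $(\|C\|_\infty I-C)\circ C^{\circ(l-1)}\succeq0$. That is, $C^{\circ l}\preceq\|C\|_\infty I$. ∎

**Lemma 8.**

*(a) (Kashin [12]; see [3, Lecture 4].) There is a universal $c>0$ such that every $k$-dimensional Euclidean space has two orthonormal bases whose $2k$ vectors satisfy $\sum_u|u^\top x|\ge c\sqrt k\|x\|$ for all $x$.*

*(b) (Gaussian hypercontractivity; see [16, Chapters 9 and 11].) If $S$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb ES^4\le81(\mathbb ES^2)^2$.*

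*(c) (Hölder's inequality for singular values; see [11, Section 3.3].) If $p,q,r\in(0,\infty]$ and $1/r=1/p+1/q$, then $\|GH\|_r\le\|G\|_p\|H\|_q$.*
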